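# Nearly Tight Gradient Complexity of Cluster Recovery in Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a client compute to find its cluster in clustered federated learning (CFL)? We consider $N$ clients with $\mu$-strongly convex risks of condition number $\kappa$ and gradient variance $\sigma^2$. Their minimizers lie within $\epsilon$ of at most $K$ centers that are at least $\Delta\ge5\epsilon$ apart. For $K\ge2$ and $N\ge4K\kappa^2$, in the worst case over the dimension and up to logarithmic factors, we prove that exact cluster recovery takes

$$\min\{K,\kappa^{1/3}\}+\sqrt{\kappa\epsilon/\Delta}+\frac{\sigma^2}{\mu^2\Delta^2}$$

stochastic gradients per client. With tight clusters and low noise, this is polynomially less than the $\sqrt\kappa$ cost of accelerated local training. Our algorithm knows the regularity, noise and separation parameters, but needs neither an initialization nor the number of clusters. The lower bound holds for all randomized algorithms, with unlimited communication. We also determine the value of a perfect initialization: revealing the true centers changes only the middle term, to $\sqrt\kappa\,\epsilon/\Delta$.

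## 1 Introduction

CFL partitions heterogeneous clients into groups and trains one model per group (Ghosh et al., 2020). Anonymous (2026) showed that stable learning rates can hold a client in a wrong group forever, and called this the *learning-rate dilemma*. Their method, PCR-CFL, lets all clients adapt a common probe model and then clusters the responses. It recovers the true partition from any initialization.

That guarantee requires every probe to approximately solve the client's own problem. Its conditions force more than $2\kappa^2\log(4R/\Delta)$ local steps per probe, where $R$ is the diameter of the domain. An optimal local solver (Ghadimi & Lan, 2013) would lower the cost to about $\sqrt\kappa+\sigma^2/(\mu\Delta)^2$ gradients. Each client would still train alone before it could collaborate.

This leaves a basic question: *how much local computation does cluster recovery require, and how much of it can a good initialization save?* We answer both parts, up to logarithms, for smooth strongly convex risks with $\Delta\ge5\epsilon$, many clients and unrestricted dimension.

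- We design a probe that uses the models already found by other clients. Its costs due to the number of models, their inaccuracy and the gradient noise add rather than multiply (Theorem 4.2).
- With this probe we recover all clusters from scratch, whatever their sizes, in at most $2K+1$ rounds (Theorem 4.3).
- We prove matching lower bounds, both with and without knowledge of the centers (Theorem 4.4 and Corollary 4.5).

## 2 Related Works

IFCA (Ghosh et al., 2020) assigns clients by loss values, and its analysis needs the number of clusters and a warm start. SR-FCA (Vardhan et al., 2024) begins with local training at every client. Werner et al. (2023) and Kim et al. (2024) assume that gradients separate the clusters. PCR-CFL assumes only separated minimizers. We adopt its setting, with the constant $5$ in place of its $4$. We know of no earlier tight bound on gradient complexity in this setting.

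The closest results in optimization concern a problem of Guzmán (2015). For Euclidean-smooth convex minimization over the $\ell_1$ ball, Ouyang (2026) obtained the rate $T^{-3}$ for quadratics. Loginov et al. (2026) and Martínez-Rubio et al. (2026) obtained it in general, up to logarithms. These results already give a $\kappa^{1/3}$ upper bound when $\epsilon=\sigma=0$ and the known centers form a regular simplex, and we expect their techniques to cover other finite sets. We therefore do not claim the noiseless exponent as a new phenomenon. What we add is the optimal joint dependence on noise, cluster radius and $K$, the discovery of unknown centers, and a lower bound in which the minimizer is promised to be a *vertex*. Srinivas & Blum (2024) use $K$ warm starts for general algorithms at a multiplicative cost $O(K)$.

Our probe combines linear coupling (Allen-Zhu & Orecchia, 2017) with the Prod update (Cesa-Bianchi et al., 2007). Measuring rewards from the query point resembles the shifted losses of Chen et al. (2021). The restarts and confidence boosting are classical (Nemirovski & Yudin, 1983), and the server follows the leader scheme of Hartigan (1975). The lower bounds use smoothed maxima of affine functions (Guzmán & Nemirovski, 2015) and randomly hidden directions (Woodworth & Srebro, 2016).

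## 3 Preliminaries

Let $\mathcal W\subset\mathbb R^d$ be nonempty, closed and convex, with diameter at most $R$. Client $i\in[N]$ has risk $f_i$ and minimizer $w_i^\star=\arg\min_{\mathcal W}f_i$. We write $\Pi_{\mathcal X}$ for Euclidean projection and $B(c,r)$ for a closed ball.

**Assumption 3.1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz on $\mathcal W$.

**Assumption 3.2 (Strong Convexity).** Each $f_i$ is $\mu$-strongly convex on $\mathcal W$, with $\mu>0$. We set $\kappa=L/\mu$.

**Assumption 3.3 (Stochastic Gradients).** A *query* to client $i$ at $w\in\mathcal W$ draws a fresh independent sample and returns $\nabla f_i(w)+\zeta$. Conditionally on the past, $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le\sigma^2$.

We measure cost by the number of queries. The notation $\widetilde O$ hides polylogarithmic factors in the scale-free problem parameters and the inverse failure probability. It hides no dependence on $d$.

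## 4 Our Work

**Example of the Cube-Root Trade-Off.** The following heuristic motivates the algorithm and is not used in the proofs. Suppose a client's minimizer is one of $K$ known points at mutual distances of order $\Delta$, and its current excess risk is of order $\mu\Delta^2$. Evaluate the gradient $g$ at the mean of the remaining candidates.

If $\|g\|\le T\mu\Delta$, convexity places the minimizer a distance of order $\Delta/T$ beyond the mean in the direction $-g$. This excludes a fraction of order $1/T$ of the candidates. Otherwise, a step with the stable learning rate $1/L$ lowers the risk by order $T^2\mu\Delta^2/\kappa$. Either kind of progress finishes the task in about $T$ steps once $T^3\ge\kappa$.

### 4.1 A Strategy for Recovering Clusters with Few Gradients

The probe receives candidates $c_1,\dots,c_K$, one of which should lie within $\bar\epsilon$ of the minimizer of a risk $f$. It keeps a weight $\pi_k$ and a movable copy $q_k$ of each candidate. The gradient step on the client's model uses a learning rate $\alpha\le1/L$, while reweighting carries the model between candidates.

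One stage reduces the excess risk from $2\nu$ to $\nu$. Given $p\in(0,1/3]$, put

$$\ell=1+\log K,\qquad D=4\sqrt{\nu/\mu},\qquad D_0=\min\{2\bar\epsilon,D\},$$

$$T=\left\lceil\frac{256\,\ell^2}{p^3}\left(\min\{K,\kappa^{1/3}\}+D_0\sqrt{\frac L\nu}+\frac{\sigma^2}{\mu\nu}\right)\right\rceil,\tag{1}$$

$$A=pT,\qquad\eta=\frac{\ell}{pT\nu},\qquad\alpha=\min\left\{\frac1L,\frac{\nu}{T\sigma^2}\right\},\qquad\gamma=\frac{A\alpha}8.\tag{2}$$

When $\sigma=0$, take $\alpha=1/L$.

**Algorithm 1: Stage$(y,\nu,p)$**

1. Fix $\mathcal X=\mathcal W\cap B(y,D/2)$ and $\mathcal X_k=\mathcal X\cap B(c_k,\bar\epsilon)$. Let $S=\{k:\mathcal X_k\ne\emptyset\}$. For $k\in S$, set $\pi_k=1$ and choose $q_k\in\mathcal X_k$.
2. Repeat $T$ times, stopping and returning $y$ if $S$ is empty:
   - Set $z=\sum_S\pi_kq_k/\sum_S\pi_k$ and $x=(Ay+z)/(A+1)$. Query at $x$ to obtain $\hat g$.
   - Set $x^+=\Pi_{\mathcal X}(x-\alpha\hat g)$ and $G=(x-x^+)/\alpha$.
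   - Set $r_k=\langle G,x-q_k\rangle$ and $b=1/\max\{1,-2\eta\min_Sr_k\}$.
   - Update $\pi_k\leftarrow\pi_k(1+\eta br_k)$, $\;q_k\leftarrow\Pi_{\mathcal X_k}(q_k-\gamma bG)$ and $y\leftarrow y+b(x^+-y)$.
   - If $b<1$ and $\eta b\|G\|D_0\le1/4$, delete from $S$ one index minimizing $r_k$.
3. Return the point $x^+$ of a uniformly random step.

The procedure **Probe**, with accuracy $\rho\in(0,R]$ and failure probability $\delta$, chains these stages. Let $\nu_j=2^{-j}(LR^2+4\sigma R)$, and let $J$ be the first index with $\nu_J\le\mu\rho^2/18$. One run takes a projected stochastic gradient step of size $1/L$ from any point of $\mathcal W$. It then applies Stage with $\nu_1,\dots,\nu_J$ and $p=1/(60J)$.

Probe makes $\lceil8\log(1/\delta)\rceil$ runs. It returns an output that is within $2\rho/3$ of more than half of the outputs, or any output if none qualifies. We write **Train** for Probe with one arbitrary candidate in $\mathcal W$ and $\bar\epsilon=R$.

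The server maintains a list of cluster models. A client's cluster may be missing from the list, so each proposed assignment is checked on a regularized, better-conditioned problem. Below, $\epsilon$ and $\Delta$ are the cluster radius and separation of Definition 4.1.

**Algorithm 2: Cluster Recovery with Weighted Probes**

**Input:** $\mu,L,\sigma,\epsilon,\Delta,R$, an accuracy $\tau\in(0,\Delta/100]$, and $\delta\in(0,1)$.

**Initialize:** an empty list, $\bar\epsilon=2\epsilon+\tau$ and $\lambda=\mu(\Delta/(2\bar\epsilon)-1)$. Every call below uses failure probability $\delta/(3N^2)$.

While unassigned clients remain, perform the following round.

1. Send the list $\theta_1,\dots,\theta_n$ to $\lceil N/(n+1)\rceil$ unassigned clients, or to all if fewer remain. If $n=0$, they all reject; go to step 4.
2. *Search.* Each selected client $i$ runs Probe on the list with accuracy $\Delta/20$. It picks the $\theta_k$ nearest to the output.
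3. *Check.* It runs Train on $f_i+\frac\lambda2\|\cdot-\theta_k\|^2$, with constants $\mu+\lambda$, $L+\lambda$ and accuracy $\bar\epsilon/20$. It joins cluster $k$ if the output is within $1.1\bar\epsilon$ of $\theta_k$, and rejects otherwise.
4. If any client rejects, one such client runs Train on its own risk with accuracy $\tau$. Append the output as $\theta_{n+1}$ and assign that client to cluster $n+1$.

### 4.2 Theoretical Analysis

**Definition 4.1 (Separable Cluster Structure).** The true partition $\mathcal C_1^\star,\dots,\mathcal C_{K^\star}^\star$ has centers $c_k^\star$ at pairwise distances at least $\Delta>0$, with $\|w_i^\star-c_k^\star\|\le\epsilon$ for $i\in\mathcal C_k^\star$. Every cluster has at least two clients, and $5\epsilon\le\Delta\le R$.

The partition is unique, since two clients share a cluster exactly when their minimizers are within $2\epsilon$. Their risks may otherwise be unrelated. The first theorem concerns a single client and needs no separation.

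**Theorem 4.2 (Cost of a Probe).** *Let $f$ satisfy Assumptions 3.1–3.3 and have minimizer $u$. For any $K$ candidates, Probe makes at most*

$$O\!\left(J^4\ell^2\log\frac2\delta\right)\cdot\left(\min\{K,\kappa^{1/3}\}+\sqrt\kappa\,\min\left\{1,\frac{\bar\epsilon}\rho\right\}+\frac{\sigma^2}{\mu^2\rho^2}\right)$$

*queries. If some candidate is within $\bar\epsilon$ of $u$, the output is within $\rho$ of $u$ with probability at least $1-\delta$.*

The proof is in Appendix A.2. Since $J$ is logarithmic, Train has the usual accelerated cost $\widetilde O(\sqrt\kappa+\sigma^2/(\mu\rho)^2)$. The next theorem shows that only one client per cluster has to train on its own risk.

**Theorem 4.3 (Cluster Structure Recovery).** *Under Assumptions 3.1–3.3 and Definition 4.1, the following hold with probability at least $1-\delta$. Algorithm 2 returns the true partition in at most $2K^\star+1$ rounds. Each client's cluster model is within $2\epsilon+\tau$ of its minimizer. The total number of queries is*

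$$\widetilde O\!\left(N\left[\min\{K^\star,\kappa^{1/3}\}+\sqrt{\frac{\kappa(\epsilon+\tau)}\Delta}+\frac{\sigma^2}{\mu^2\Delta^2}\right]+K^\star\left[\sqrt\kappa+\frac{\sigma^2}{\mu^2\tau^2}\right]\right).$$

The proof is in Appendix A.3. To state the lower bounds, define

$$Q_{\rm cold}=\min\{K,\kappa^{1/3}\}+\sqrt{\frac{\kappa\epsilon}\Delta}+\frac{\sigma^2}{\mu^2\Delta^2},\qquad Q_{\rm warm}=\min\{K,\kappa^{1/3}\}+\frac{\sqrt\kappa\,\epsilon}\Delta+\frac{\sigma^2}{\mu^2\Delta^2}.$$

Call an algorithm *correct* if it returns the true partition with probability at least $3/4$ on every instance that satisfies Assumptions 3.1–3.3 and Definition 4.1 with $K^\star\le K$. It may be randomized, and it may choose each client and query point using all earlier answers.

**Theorem 4.4 (Lower Bounds).** *There is an absolute $c_0>0$ such that the following holds for all $0<\mu\le L$, $\sigma\ge0$, $\Delta>0$, $0\le\epsilon\le\Delta/5$, $R\ge4\Delta$, $K\ge2$ and $N\ge4K$. On a suitable Euclidean ball of suitable dimension, every correct algorithm makes at least $c_0NQ_{\rm cold}$ expected queries on some instance. For algorithms that are given the true centers, the same holds with $Q_{\rm warm}$. Both bounds remain valid if each query also reveals the sampled loss.*

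The proof is in Appendix A.4. The bounds match when there are enough clients to share the cost of training the cluster models.

**Corollary 4.5 (Optimal Cost and the Value of Initialization).** *For parameters as in Theorem 4.4, consider the optimal expected number of queries per client, in the worst case over instances, domains and dimensions. Up to logarithmic factors, it equals:*

1. *$Q_{\rm warm}$ if the true centers are given;*
2. *$Q_{\rm cold}$ if they are not, provided $N\ge K\kappa^2$, or $\sigma=0$ and $N\ge K\sqrt\kappa$.*

The proof is in Appendix A.5. Three consequences hold in this many-client regime, up to logarithms.

- If $\epsilon/\Delta\le\kappa^{-1/3}\!$, $K\ge\kappa^{1/3}$ and $\sigma^2/(\mu\Delta)^2\le\kappa^{1/3}$, the cost is $\kappa^{1/3}$, and a perfect initialization saves nothing.
- For wider clusters, initialization can save a polynomial factor. With $\epsilon/\Delta=\kappa^{-1/6}$ and $\sigma=0$, it lowers the cost from $\kappa^{5/12}$ to $\kappa^{1/3}$. The extra cost is that of ruling out a small undiscovered cluster.
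- If $\epsilon/\Delta$ is a positive constant, accelerated local training at every client is already optimal.

## 5 Conclusion

For separated, smooth, strongly convex CFL with many clients, we determined the dimension-free gradient complexity of exact recovery up to logarithms, with and without known centers. A misassigned client can leave its cluster by reweighting the other clusters' models, which can be polynomially cheaper than training its own.

The results are theoretical, and we report no experiments. The logarithmic factors are not optimized, and each probe step uses up to $K+1$ projections. The optimal cold-start cost for smaller $N$ remains open, as does adaptation to unknown $\epsilon$ and $\Delta$.

## A Technical Results

### A.1 Intermediate Results

**Lemma A.1 (Projected step).** *Let $\mathcal X\subseteq\mathcal W$ be closed and convex, let $x,w\in\mathcal X$, and let $0<\alpha\le1/L$. Put $x^+=\Pi_{\mathcal X}(x-\alpha(\nabla f(x)+\zeta))$ and $G=(x-x^+)/\alpha$. Then*

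$$f(x^+)-f(w)\le\langle G,x-w\rangle-\tfrac\alpha2\|G\|^2-\langle\zeta,x^+-w\rangle.\tag{3}$$

*Proof.* Smoothness and convexity give
$$f(x^+)-f(w)\le\langle\nabla f(x),x^+-w\rangle+\tfrac\alpha2\|G\|^2.$$
The optimality condition of the projection gives
$$\langle\nabla f(x)+\zeta,x^+-w\rangle\le\langle G,x^+-w\rangle=\langle G,x-w\rangle-\alpha\|G\|^2.$$
Combine the two inequalities. ∎

**Lemma A.2 (One stage).** *Suppose $f(y)-f(u)\le2\nu$, and $\|u-c_*\|\le\bar\epsilon$ for some index $*$. With probability at least $1-10p$, Stage returns a point of excess risk at most $\nu$.*

*Proof.* Strong convexity gives $\|y-u\|\le D/2$, so $u\in\mathcal X_*$. All iterates lie in $\mathcal X$, which has diameter at most $D$. Each $\mathcal X_k$ has diameter at most $D_0$. By the choice of $b$, we have $\eta br_k\ge-1/2$ for all $k\in S$, with equality at the minimizing index when $b<1$. In particular, the weights stay positive.

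*Step 1: parameter inequalities.* From (1), (2) and $D^2=16\nu/\mu$,

$$A\ge1,\quad\eta\nu\le\frac p{256},\quad\eta D^2\sigma^2\le\frac{p^2\nu}{16},\quad16T\eta^2D^2\sigma^2\le p,\quad32\gamma\sigma^2\le4p\nu.\tag{4}$$

We also have

$$\gamma\ge6\eta D_0^2,\qquad\text{and either}\quad K\le pT\quad\text{or}\quad\gamma\ge4\eta^2D^2\nu.\tag{5}$$

To check (5), note that $\gamma=\min\{pT/(8L),\,p\nu/(8\sigma^2)\}$. The first claim follows from $T^2\ge48\ell LD_0^2/(p^2\nu)$ and $48\eta D_0^2\sigma^2\le3p^2\nu\le p\nu$. If $K\le\kappa^{1/3}$, then $K\le pT$. Otherwise $T^3\ge512\ell^2\kappa/p^3$ and $T^2\ge512\ell^2\sigma^2/(p^3\mu\nu)$. Both entries of the minimum are then at least $64\ell^2/(\mu p^2T^2)=4\eta^2D^2\nu$.

*Step 2: the potential.* While $*\in S$, define

$$\Phi=\frac1\eta\log\frac{\sum_S\pi_k}{\pi_*}+\frac{\|q_*-u\|^2}{2\gamma}+A\,(f(y)-f(u))\ \ge0.$$

By (5), initially $\Phi\le(\log K+\frac1{12})/\eta+2A\nu\le3pT\nu$.

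Consider one step, with noise $\zeta$, and let $h=\min\{f(x^+)-f(u),\nu\}\ge0$. Applying (3) with $w=u$ gives

$$r_*\ge m:=h+\langle\zeta,x^+-u\rangle+\langle G,u-q_*\rangle.\tag{6}$$

If $s'\ge\max\{s,-1/2\}$, then $\log(1+s')\ge s-s^2$. For $s\ge-1/2$ this follows from $\log(1+s)\ge s-s^2$. For $s<-1/2$ it holds because $s-s^2<-3/4<\log(1/2)$.

Apply this with $s'=\eta br_*$ and $s=\eta bm$. Using primes for updated values and $b\le1$, we obtain

$$-\frac1\eta\log\frac{\pi_*'}{\pi_*}\le-bm+3\eta\left(\nu^2+D^2\|\zeta\|^2+bD_0^2\|G\|^2\right).$$

The definition of $z$ and the nonexpansiveness of projection give

$$\frac1\eta\log\frac{\sum_S\pi_k'}{\sum_S\pi_k}\le b\langle G,x-z\rangle,\qquad\frac{\|q_*'-u\|^2-\|q_*-u\|^2}{2\gamma}\le b\langle G,u-q_*\rangle+\frac\gamma2b\|G\|^2.$$

Next use convexity, (3) with $w=y$, and the identities $A(x-y)=z-x$ and $A\alpha=8\gamma$:

$$A(f(y')-f(y))\le b\langle G,z-x\rangle-4\gamma b\|G\|^2-b\langle\zeta,z-x-A\alpha G\rangle.$$

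Add these four inequalities. The terms $\langle G,x-z\rangle$ and $\langle G,u-q_*\rangle$ cancel. The inner products involving $\zeta$ sum to

$$-b\langle\zeta,z-u\rangle+(A+1)\alpha b\langle\zeta,G\rangle\le-b\langle\zeta,z-u\rangle+2\gamma b\|G\|^2+32\gamma\|\zeta\|^2,$$

where we used $(A+1)\alpha\le16\gamma$. Since $3\eta D_0^2\le\gamma/2$, the potential $\Phi'$ after the update and before any deletion satisfies

$$\Phi'-\Phi\le-b(h+\gamma\|G\|^2)-b\langle\zeta,z-u\rangle+3\eta\nu^2+(3\eta D^2+32\gamma)\|\zeta\|^2.$$

*Step 3: the bias caused by damping.* Condition on the past. As functions of $\zeta$, the vector $G$ is $1$-Lipschitz, each $r_k$ is $D$-Lipschitz, and hence $b$ is $2\eta D$-Lipschitz. Let $b_0$ be the value of $b$ at $\zeta=0$. Then

$$|\mathbb E\,b\langle\zeta,z-u\rangle|=|\mathbb E\,(b-b_0)\langle\zeta,z-u\rangle|\le2\eta D^2\sigma^2.$$

Call $U=b(h+\gamma\|G\|^2)\ge0$ the *gain* of the step. By (4), conditionally on the past,

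$$\mathbb E[\Phi'-\Phi+U]\le3\eta\nu^2+(5\eta D^2+32\gamma)\sigma^2\le5p\nu.$$

Let $t^\dagger$ be the step at which $*$ is deleted, or $\infty$ if it never is. The event $\{t\le t^\dagger\}$ is determined before step $t$. Deleting any other index only lowers $\Phi$. Telescoping therefore gives

$$\mathbb E\sum_{t\le\min\{t^\dagger,T\}}U_t\le3pT\nu+5pT\nu=8pT\nu.\tag{7}$$

*Step 4: counting bad steps.* Call a step *bad* if $f(x^+)-f(u)>\nu$. There are three cases for a bad step.

- If $b=1$, then $U\ge h=\nu$.
- If $b<1$ and nothing is deleted, then $\eta b\|G\|D_0>1/4$. By (5) and (4), $U\ge\gamma(b\|G\|)^2\ge6/(16\eta)\ge\nu$.
- If an index is deleted, then $b\|G\|\ge1/(2\eta D)$, so $U\ge\gamma/(4\eta^2D^2)$. By (5), either this is at least $\nu$, or there are at most $K\le pT$ such steps.

By (7), the expected number of bad steps up to $\min\{t^\dagger,T\}$ is at most $9pT$.

Finally, deleting $*$ requires $\eta br_*=-1/2$ and $\eta b\|G\|D_0\le1/4$. By (6), this forces $\eta D\|\zeta\|\ge1/4$. Chebyshev's inequality and (4) give $\Pr(t^\dagger\le T)\le16T\eta^2D^2\sigma^2\le p$. The stage thus fails with probability at most $9p+p$. ∎

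**Lemma A.3 (Distance from a regularized minimizer).** *For $\lambda>0$ and $P=\arg\min_{\mathcal W}\{f+\frac\lambda2\|\cdot-c\|^2\}$,*

$$\frac\mu{\mu+\lambda}\|u-c\|\le\|P-c\|\le\|u-c\|.$$

*Proof.* Adding the optimality conditions for $P$ and $u$ gives $\mu\|u-P\|^2\le\lambda\langle P-c,u-P\rangle$. The inner product is therefore nonnegative, which gives the upper bound. Also $\|u-P\|\le(\lambda/\mu)\|P-c\|$, and the triangle inequality gives the lower bound. ∎

The remaining lemmas serve the lower bounds. Let $\Lambda=\kappa-1>0$, $\Gamma>0$ and $\omega=2\Gamma^2/\Lambda$. For a finite family $\Psi$ of affine *pieces* with slopes of norm at most $\Gamma$, define

$$F_\Psi(x)=\tfrac12\|x\|^2+\min_{y\in\mathbb R^d}\left\{\max_{\psi\in\Psi}\psi(y)+\tfrac\Lambda2\|x-y\|^2\right\}.$$

**Lemma A.4 (Smoothed maxima).**

1. *$F_\Psi$ is $1$-strongly convex and $\kappa$-smooth. The vector $\nabla F_\Psi(x)-x$ lies in the convex hull of the slopes, and $\max_\Psi\psi(x)-\omega\le F_\Psi(x)-\frac12\|x\|^2\le\max_\Psi\psi(x)$.*
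2. *Removing pieces that are more than $\omega$ below the maximum at $x$ changes neither $F_\Psi(x)$ nor $\nabla F_\Psi(x)$.*
3. *Suppose that at some $x_0\in\mathcal W$ a piece with slope $-c$ exceeds all others by more than $\omega$. Then the minimizer $u$ of $F_\Psi$ on $\mathcal W$ satisfies $\|u-c\|\le\|x_0-c\|$.*

*Proof.* The second summand is a Moreau envelope, so it is convex and $\Lambda$-smooth. Its gradient is $\Lambda(x-y)$, where $y$ is the inner minimizer, and this vector is a subgradient of the maximum at $y$. The envelope of a $\Gamma$-Lipschitz function lies below it by at most $\Gamma^2/(2\Lambda)$. This proves part 1.

For part 2, let $y$ be the inner minimizer for the reduced family. Since $\|x-y\|\le\Gamma/\Lambda$, every piece changes by at most $\omega/2$ between $x$ and $y$. The removed pieces are still below the maximum at $y$. Hence $y$ is also the inner minimizer for the full family, with the same value.

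For part 3, let $\psi$ be the dominant piece. Then $F_{\{\psi\}}(u)\le F_\Psi(u)\le F_\Psi(x_0)=F_{\{\psi\}}(x_0)$. The claim follows because $F_{\{\psi\}}$ equals $\frac12\|\cdot-c\|^2$ plus a constant. ∎

**Lemma A.5 (A query exposes few pieces).** *Let $a_1,\dots,a_M$ have norm at most $1$, and suppose $\omega<1/M$. Mark each cell $(j,m)\in[M]^2$ with $m<M$ independently with probability $1/M$, and mark every cell $(j,M)$. Let $m_j$ be the least $m$ with $(j,m)$ marked. Put $\psi_j(x)=\Gamma\langle a_j,x\rangle-m_j/M$ and $\Psi=\{\psi_1,\dots,\psi_M\}$.*

*Let an algorithm whose other inputs are independent of the marks make at most $T$ value-and-gradient queries to $F_\Psi$. Let $E$ be the set of $j$ such that $\psi_j$ is within $\omega$ of the maximum at some query point. Then $\mathbb E|E|\le4T$.*

*Proof.* At a query $x$, give cell $(j,m)$ the height $\Gamma\langle a_j,x\rangle-m/M$. Inspect the cells in decreasing order of height, with a fixed rule for ties, until a marked cell appears. Its height is $V=\max_j\psi_j(x)$. Then inspect all remaining cells of height at least $V-\omega$.

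This reveals every piece within $\omega$ of the maximum, so it determines the answer by Lemma A.4. Cells that have never been inspected therefore keep their independent prior distribution.

Count the cells inspected for the first time. In the first part of an inspection, each such cell ends that part with conditional probability at least $1/M$. That part contributes at most $M$ cells in expectation. The second part contains at most one cell for each $j$, since $\omega<1/M$. Over all queries, at most $2MT$ distinct cells are inspected in expectation.

The expected number of marked inspected cells with $m<M$ is thus at most $2T$. A cell $(j,M)$ is inspected only if all $M$ cells with index $j$ are, so these also number at most $2T$ in expectation. Every $j\in E$ has a marked inspected cell. ∎

**Lemma A.6 (A hidden chain).** *Let $\mathcal W=B(0,2)\subset\mathbb R^d$, and let $e$ be the first coordinate vector. Draw distinct $v_1,\dots,v_M$ uniformly from the other coordinate vectors, and put $v_{M+1}=0$. For $s\in\{0,1\}$ and $0<\Gamma_0\le\Gamma-s$, define the pieces of level $j\in[M+1]$ by*

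$$\psi_j^\pm(x)=\Gamma_0\langle v_j,x\rangle\pm s\langle e,x\rangle-2j\omega,$$

*identifying the two when $s=0$. Let $\Psi^0$ and $\Psi^1$ each contain all pieces of levels at most $M$, together with a prescribed subset of level $M+1$.*

*If $d$ is large enough, then for every algorithm whose other inputs are independent of the $v_j$, the functions $F_{\Psi^0}$ and $F_{\Psi^1}$ give the same first $M$ answers with probability at least $3/4$.*

*Proof.* Consider an auxiliary run in which query $x_t$ is answered using only levels $1,\dots,t$. In this run, $x_t$ depends on the hidden vectors only through $v_1,\dots,v_{t-1}$. Hence $\mathbb E\langle v_j,x_t\rangle^2\le4/(d-M)$ for $j\ge t$.

Take $d\ge M+64M^2\Gamma^2/\omega^2$. By Markov's inequality and a union bound, with probability at least $3/4$ we have $\Gamma_0|\langle v_j,x_t\rangle|<\omega/2$ for all $t\le j\le M$. On this event, every piece of level above $t$ is more than $\omega$ below the larger piece of level $t$ at $x_t$. By Lemma A.4 and induction on $t$, both real runs agree with the auxiliary run. ∎

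### A.2 Proof of Theorem 4.2

By (3) with $\mathcal X=\mathcal W$, the initial step has excess risk at most $LR^2/2+R\|\zeta\|$. This is at most $\nu_0$ with probability at least $15/16$.

Apply Lemma A.2 to each stage. A run reaches excess risk $\nu_J$ with probability at least $1-1/16-10Jp>3/4$. By strong convexity, its output is then within $\rho/3$ of $u$.

By Hoeffding's inequality, more than half of the runs succeed with probability at least $1-\delta$. In that case every successful output qualifies in the selection rule. Every qualifying output is within $2\rho/3$ of a successful one, and so within $\rho$ of $u$.

For the cost, every stage has $\nu>\mu\rho^2/36$. Therefore

$$D_0\sqrt{L/\nu}\le\sqrt\kappa\,\min\{4,12\bar\epsilon/\rho\},\qquad\frac{\sigma^2}{\mu\nu}\le\frac{36\sigma^2}{\mu^2\rho^2}.$$

Sum (1) over the $J$ stages and all runs, with $p=1/(60J)$. ∎

### A.3 Proof of Theorem 4.3

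Each round assigns at least one client, so there are at most $N$ rounds and $3N^2$ calls. With probability at least $1-\delta$, every call whose candidate condition holds is accurate. We work on this event.

We show by induction that all assignments are correct, and that the listed models are within $\tau$ of minimizers from distinct clusters. Under this hypothesis,

$$\|w_i^\star-\theta_k\|\le\bar\epsilon\le0.41\Delta\quad\text{if $\theta_k$ represents the cluster of $i$,}$$

$$\|w_i^\star-\theta_k\|\ge\Delta-\bar\epsilon\ge0.59\Delta\quad\text{otherwise.}$$

If the cluster of $i$ is represented, the search output is within $0.46\Delta$ of its model and at least $0.54\Delta$ from every other model. The search therefore picks the right model.

For the check, note that $\mu/(\mu+\lambda)=2\bar\epsilon/\Delta$. By Lemma A.3, the output of the check is within $1.05\bar\epsilon$ of a right model. It is at least $1.18\bar\epsilon-0.05\bar\epsilon=1.13\bar\epsilon$ from a wrong one. So a client joins its own cluster if that cluster is represented, and rejects otherwise. This completes the induction and proves the model guarantee.

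Exactly $K^\star$ rounds contain a rejection. Every other round assigns at least $N/(K^\star+1)$ clients or ends the algorithm, so there are at most $K^\star+1$ of them. The number of client selections is at most

$$N+\sum_{n=0}^{K^\star-1}\left\lceil\frac N{n+1}\right\rceil\le N(3+\log K^\star).$$

It remains to apply Theorem 4.2 to each kind of call.

- A search costs $\widetilde O(\min\{K^\star,\kappa^{1/3}\}+\sqrt\kappa\,\bar\epsilon/\Delta+\sigma^2/(\mu\Delta)^2)$.
- A check has condition number at most $1+2\kappa\bar\epsilon/\Delta$, and its strong convexity constant times its accuracy is $\mu\Delta/40$. It costs $\widetilde O(1+\sqrt{\kappa\bar\epsilon/\Delta}+\sigma^2/(\mu\Delta)^2)$.
- Each of the $K^\star$ listed models costs $\widetilde O(\sqrt\kappa+\sigma^2/(\mu\tau)^2)$.

Since $\bar\epsilon/\Delta\le\sqrt{\bar\epsilon/\Delta}$, summing gives the stated bound. ∎

### A.4 Proof of Theorem 4.4

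We use four random constructions, each on a ball of diameter at most $4\Delta$. Each has at most $K$ *anchor pairs* of clients with risks $\frac\mu2\|x-c\|^2$, for prescribed points $c$. The remaining clients, at least $N/2$ of them, form at least $N/6$ *groups* of size two or three. The members of a group share one risk. Let $T_i$ be the number of queries to group $i$.

A lower bound on $\sum_i\mathbb ET_i$ for a random instance gives the same bound for some fixed instance. The last three constructions use exact values and gradients, and we normalize $\mu$ and $\Delta$ in them by rescaling.

**A switching argument.** Suppose all groups independently receive risks of "type 0", which gives a fixed true partition $\mathcal C^0$. Suppose that switching any one group to "type 1" gives an admissible instance with a different partition. Suppose also that the two runs can be coupled so that the first $T$ answers of that group agree with probability at least $3/4$.

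A correct algorithm outputs $\mathcal C^0$ with probability at least $3/4$ before the switch and at most $1/4$ after it. Hence $1/2\le\Pr(T_i>T)+1/4$. On the unswitched instance, every group therefore satisfies

$$\mathbb ET_i\ge(T+1)/4.\tag{8}$$

**① Noise.** Take $\mathcal W=[-\Delta,\Delta]$, anchors at $0$ and $\Delta$, and the loss $\frac\mu2(w-\xi)^2$. The sample $\xi$ is Gaussian with variance $\sigma^2/\mu^2$. Its mean is $0$ for type 0 and $\Delta$ for type 1.

For $T=\lfloor\sigma^2/(4\mu^2\Delta^2)\rfloor$, Pinsker's inequality bounds the total variation distance between the two laws of $T$ samples by $1/4$. The case $T=0$ is trivial. By (8), the total cost is $\Omega(N(1+\sigma^2/(\mu\Delta)^2))$. This includes a bound of $\Omega(N)$, so below we may assume that the integer $M$ is at least $20$.

**② Choosing among known centers.** Normalize $\mu=1$ and $\Delta=\sqrt2$. Let $M=\min\{K,\lfloor(\Lambda/100)^{1/3}\rfloor\}$ and $\Gamma=5M$, so that $\omega\le1/(2M)$. Let $\mathcal W$ be the unit ball of $\mathbb R^M$, with anchors at $a_j=e_j-\frac1M\mathbf1$. These points sum to zero and are $\sqrt2$ apart, and $\langle a_j,a_k\rangle=-1/M$ for $j\ne k$.

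Each group independently draws a family $\Psi$ as in Lemma A.5 and a uniform label $k\in[M]$. Its risk is $F_{\Psi_k}$, where $\Psi_k$ is $\Psi$ with $\psi_k$ replaced by

$$\bar\psi_k(x)=-\langle a_k,x\rangle-3.$$

At $a_k$ we have $\bar\psi_k\ge-4$, while $\psi_j\le-5$ for $j\ne k$. By part 3 of Lemma A.4, the minimizer is exactly $a_k$.

On $\mathcal W$ we have $\max_j\psi_j\ge-1$ and $\bar\psi_k\le-2$. By part 2 of Lemma A.4, $F_{\Psi_k}$ and $F_\Psi$ give the same answer wherever $\psi_k$ is more than $\omega$ below $\max_j\psi_j$.

Fix a group $i$ and let $T=\lfloor M/20\rfloor$. Consider an auxiliary run in which this group answers with $F_\Psi$, stopped before query $T+1$ to the group. This run is independent of $k$. By Lemma A.5, $\Pr(k\in E)\le4T/M$. Its output places the group with anchor pair $k$, and with no other anchor, with probability at most $1/M$.

If $k\notin E$ and $T_i\le T$, the real and auxiliary runs coincide. Correctness therefore gives

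$$\frac34\le\Pr(T_i>T)+\frac{4T+1}M\le\Pr(T_i>T)+\frac14.$$

Thus $\mathbb ET_i\ge M/40$, and the total cost is $\Omega(N\min\{K,\kappa^{1/3}\})$.

**③ Cluster radius with known centers.** Normalize $\mu=1$ and $\Delta=2$, so that $\epsilon\le2/5$. Use Lemma A.6 with anchors at $\pm e$ and

$$s=1,\qquad M=\lfloor\epsilon\sqrt\Lambda/17\rfloor,\qquad\Gamma=\sqrt{\Lambda/(2M)}\ge2,\qquad\Gamma_0=\Gamma/2.$$

Then $\omega=1/M$. From level $M+1$, type 0 contains only $\psi_{M+1}^-$ and type 1 contains only $\psi_{M+1}^+$.

At $x_0=e-\frac{12}\Gamma\sum_jv_j$, every piece of level at most $M$ has value at most $-5-2\omega$, while $\psi_{M+1}^-(x_0)=-3-2\omega$. Also $\|x_0-e\|=12\sqrt2M/\sqrt\Lambda\le\epsilon$. By part 3 of Lemma A.4, the type 0 minimizer is within $\epsilon$ of $e$. By symmetry, the type 1 minimizer is within $\epsilon$ of $-e$.

Now (8) with $T=M$ gives total cost $\Omega(N\sqrt\kappa\,\epsilon/\Delta)$.

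**④ An undiscovered cluster.** Normalize $\mu=\Delta=1$, so that $\epsilon\le1/5$. Use Lemma A.6 with one anchor pair at $0$ and

$$s=0,\qquad M=\lfloor\sqrt{\epsilon\Lambda/8}\rfloor,\qquad\Gamma_0=\Gamma=\sqrt M.$$

Then $(2M+2)\omega\le8M^2/\Lambda\le\epsilon$. Type 0 contains the constant piece of level $M+1$, and type 1 omits it. Let $\bar x=-M^{-1/2}\sum_jv_j$, a unit vector.

At $x_0=(2M+2)\omega\,\bar x$, the constant piece exceeds all others by at least $2\omega$. By part 3 of Lemma A.4, the type 0 minimizer has norm at most $\epsilon$. The unswitched instance therefore has a single cluster.

Let $u$ be the unconstrained minimizer for type 1. By part 1 of Lemma A.4, $-u$ lies in the convex hull of the vectors $\sqrt M\,v_j$ with $j\le M$, so $\|u\|\ge1$. Bounding the maximum of the pieces from below by their average gives

$$\tfrac12\|u\|^2-\|u\|-(2M+1)\omega\le F_{\Psi^1}(u)\le F_{\Psi^1}(\bar x)\le-\tfrac12.$$

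Hence $\|u\|<2$ and $u\in\mathcal W$. A switched group thus forms a second cluster with center $u$, at distance at least $\Delta$ from $0$. Now (8) with $T=M$ gives total cost $\Omega(N\sqrt{\kappa\epsilon/\Delta})$.

In ①, ② and ③ the centers are fixed and may be given to the algorithm. The largest of these three bounds is $\Omega(NQ_{\rm warm})$. The largest of ①, ② and ④ is $\Omega(NQ_{\rm cold})$. All the couplings preserve loss values as well as gradients. ∎

### A.5 Proof of Corollary 4.5

The lower bounds are Theorem 4.4.

If the centers are given, each client runs Probe on them with $\bar\epsilon=\epsilon$, $\rho=\Delta/20$ and failure probability $1/(4N)$. An accurate output is within $\Delta/4$ of the client's own center, so the nearest center is correct. By Theorem 4.2, the cost is $\widetilde O(Q_{\rm warm})$ per client.

Otherwise, run Algorithm 2 with $\tau=\Delta/(100\kappa)$ and $\delta=N^{-2}$. The bound of Theorem 4.3 becomes

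$$\widetilde O\!\left(NQ_{\rm cold}+K\sqrt\kappa+\frac{K\kappa^2\sigma^2}{\mu^2\Delta^2}\right),$$

which is $\widetilde O(NQ_{\rm cold})$ under either condition on $N$. On the failure event there are still at most $N$ rounds and $N$ listed models, so the cost is at most $\widetilde O(N^2)$ times this bound. That event has probability at most $N^{-2}$, so the expected cost is also $\widetilde O(NQ_{\rm cold})$. ∎
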